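# Discount-Free Near Optimality for Parallel Lifelong MAPF Using Group Decentralized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Multi-Agent Path Finding (L-MAPF) asks a fleet of agents to serve an endless stream of goals without colliding. DeWeese, Li and Qu (2026) proved that their parallel planner GD-RHCR loses at most $6\gamma^m/(1-\gamma)^2$ in discounted value, plus solver error. Here $\gamma$ is the discount factor, and $m$ is the smaller of the planning horizon and about half the visibility radius. This bound gives no information about throughput.

We first sharpen the bound for GD-RHCR itself. We then give a group decentralized planner whose loss, apart from solver error, is at most $\gamma^m/(1-\gamma)$ on every instance. On wide maps with random goals its loss is at most $\gamma^m(\delta V^*+B)$, where $\delta$ and $B$ do not depend on $\gamma$ and $\delta$ vanishes as the width grows. With visibility two, and at any fixed density below one, it attains a $1-\delta$ fraction of the throughput of a centralized planner that knows all future goals. Lastly, we show that no fixed visibility gives such a guarantee on narrow maps.

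## 1 Introduction

In multi-agent path finding (MAPF), agents on a grid must reach their goals without colliding. In **Lifelong MAPF** (L-MAPF), which models automated warehouses, each completed goal is replaced by another. Performance is measured by throughput, the number of goals completed per timestep.

Rolling-Horizon Collision Resolution (RHCR) repeatedly plans $H$ steps for the whole fleet (Li et al. 2021). DeWeese, Li and Qu (2026) parallelized it. Their Group Decentralized RHCR (GD-RHCR) links agents within distance $\mathcal V$ and plans for each connected group separately. For an $\epsilon$-optimal solver, their main theorem is

$$V^*(s)-V^{GD}(s)\le \frac{6\gamma^m}{(1-\gamma)^2}+\frac{\epsilon}{1-\gamma},\qquad m=\min(\lfloor \mathcal V/2\rfloor+1,H).\tag{1}$$

Their experiments use $\mathcal V=2$ and measure throughput, which corresponds to $\gamma\to1$. In that regime (1) is vacuous. We ask whether group decentralized planning can be near optimal there, even under heavy congestion.

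### 1.1 Contributions

**A sharper bound for GD-RHCR.** For the unchanged algorithm, we replace the first term of (1) by $(\gamma^m-\gamma^{H+1})/(1-\gamma)^2$ (Theorem 4.1). This removes a factor $1/(1-\gamma)$ when $H=m$.

**A discount-free guarantee.** Our main result, Theorem 6.1, concerns a new planner, Flow Guided RHCR (FG-RHCR). On every instance it improves the first term of (1) by a factor $6/(1-\gamma)$. On wide maps with random goals it replaces the remaining $1/(1-\gamma)$ by a small fraction of $V^*$ plus a constant. It then has asymptotically optimal throughput with $\mathcal V=2$, at every fixed density below one. For a fixed accuracy, its routine planning calls involve only polylogarithmically many agents and take polynomial time.

**Narrow maps are different.** For every $\mathcal V$, there is a map on which all group decentralized policies lose a constant fraction of the optimal throughput (Theorem 6.2).

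## 2 Related Works

**Locally Interdependent Multi-Agent MDP.** DeWeese and Qu (2024) introduced group decentralization, along with the dependence time and telescoping arguments that we use. Let $c$ be the dependence time and $\tilde r$ the reward bound. Their First Step Finite Horizon Optimal Policy loses at most $2\gamma^{c+1}\tilde r/(1-\gamma)$. They also give instances on which every stationary group decentralized policy loses at least $\gamma^{c+2}\tilde r/(2(1-\gamma))$.

Later bounds for policies with memory (DeWeese and Qu 2025) and for fixed teams (Wang, Cao and Tang 2026) also become uninformative as $\gamma\to1$. Part (a) of our main theorem has the same order as the 2024 upper bound. Parts (b) and (c) go beyond these results by using the structure of MAPF.

**Lifelong MAPF.** PIBT guarantees that goals are eventually reached on suitable graphs (Okumura et al. 2022). Guiding agents by a traffic flow improves throughput empirically (Chen et al. 2024). Multicommodity flow also describes asymptotically optimal routing in queueing models of vehicle fleets, which have no collisions (Iglesias et al. 2016). We know of no earlier $1-o(1)$ throughput guarantee for congested L-MAPF.

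**Routing on Grids.** For centralized one-shot MAPF on rectangles, Demaine et al. (2019) approximate the makespan within a constant factor. We use their rearrangement lemma and, like them, work with tiles. Guo and Yu (2022) use highways to reach an asymptotic ratio of at most $1.5$ on random instances of density up to $1/2$. For continuous packet routing on meshes, constant-factor optimality is known with bounded buffers (Broder, Frieze and Upfal 2001) and without buffers (Busch, Herlihy and Wattenhofer 2001).

**Borrowed Techniques.** Sampling paths from a flow is due to Raghavan and Thompson (1987), and randomly shifted grids are standard (e.g., Arora 1998). Our crossings use the diagonal stripes seen in the free-flowing phase of the traffic model of Biham, Middleton and Levine (1992).

## 3 Motivation: From Discounted Value to Throughput

**What Discounting Misses:** Suppose a lone agent is $H$ or more steps from its goal. Standing still is then an optimal $H$-step plan. Thus the hypotheses of (1) allow zero throughput, and a better guarantee needs guidance from beyond the horizon.

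**Failure of Naive Flow Following:** A multicommodity flow provides such guidance, but it respects capacity only on average. Agents following it would collide. Alternating horizontal and vertical traffic, as a traffic light does, would halve their speed.

**Crossing Without Waiting:** A step east and a step north both increase $x+y$ by one. If eastbound and northbound agents start on disjoint sets of residues of $x+y$ modulo $q$, they cross at full speed and never meet. The two streams can share the cells in any proportion, up to rounding. Our method uses this to realize almost the whole flow.

## 4 Theory: Sharper Analysis of GD-RHCR

**L-MAPF Model:** The map $\mathcal X$ is a finite connected set of grid cells with shortest path distance $d$. At each step, each of $n$ agents stays or moves to an adjacent cell. No two agents may share a cell or exchange cells. An agent standing on its current goal earns $r_{goal}$ and receives its next goal, which it can complete from the next step on.

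Goals come either from *fixed lists*, each known to its owner, or are *random*. Random goals are independent draws from a distribution $\mu$, each revealed when it becomes current.

Let $V^\pi(s)$ be the expected discounted reward of policy $\pi$ from state $s$. Let $V^*(s)$ be the optimum over centralized collision-free policies, and let $N^\pi(T)$ count the goals completed before time $T$. Put $R=nr_{goal}$. The normalization used for (1) gives $R\le1$.

**Group Decentralized Policies:** Groups are the components of the graph joining agents at distance at most $\mathcal V$. Each agent knows the map, $\mu$, $n$, the time, and its own index and position. It has memory and private randomness, and exchanges information only within its current group. Throughout, $\mathcal V,H\ge2$ and $m$ is as in (1).

**GD-RHCR:** A group calls SOLVER for a collision-free $H$-step plan at time zero, when its members hold different plans, and when its plan is exhausted. As in (1), there are no soft constraints and no secondary solver. The errors of parallel calls add, so $\epsilon$ denotes a bound on the total suboptimality of the calls made in one timestep.

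**Theorem 4.1.** *With fixed lists, GD-RHCR satisfies*

$$V^*(s)-V^{GD}(s)\le \frac{R\gamma^H}{1-\gamma}+\frac{R(\gamma^m-\gamma^H)}{(1-\gamma)^2}+\frac{\epsilon}{1-\gamma}.$$

The proof is in Appendix A.1. It also applies when $V^*$ and $\epsilon$ are defined through a collision penalty, as in (1), whatever the size of that penalty.

## 5 Our Method: Flow Guided RHCR

Let $C$ be a sufficiently large absolute constant.

**Definition 5.1.** An instance with random goals is *$w$-wide* if $\mathcal X$ is a union of aligned $w\times w$ blocks and $\mu$ is constant on each block. For an even integer $q\ge\max(C,\log_2|\mathcal X|)$, it is *$q$-admissible* if it is $q^{14}$-wide and $n\le(1-C/q)|\mathcal X|$.

The blocks may form any connected layout, including mazes, bottlenecks and dead ends. Different blocks may have different goal probabilities. We set

$$b=2q^3,\qquad \Lambda=q^5,\qquad \sigma=q^6,\qquad w=q^{14},$$

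and call the aligned $b\times b$ squares of the map *tiles*.

**Algorithm 1: FG-RHCR**

1. Run the opening for $m$ steps.
2. If the instance is not $q$-admissible, continue with any collision-free group decentralized policy.
3. Otherwise, repeat the following *epoch* forever.
   - Each agent chooses a starting tile, and a reset brings it there.
   - Run $|\mathcal X|^4$ rounds. In each round, every agent performs one step of its itinerary or shuttle route.

**Opening:** At each time $t<m-1$, each group plays the first move of SOLVER's policy for its own rewards through time $m-1$. At time $m-1$, everyone stays. The opening supplies the factor $\gamma^m$ and can be omitted if only throughput matters.

**Flow Program:** For each directed simple path $P$, possibly a single cell, take a variable $y_P\ge0$. For an undirected edge $e$, put $f(e)=\sum_{P\ni e}y_P$. Let $\lambda^*$ be the largest $\lambda$ for which

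$$\sum_{P:\,x\to x'}y_P=\lambda\mu(x)\mu(x')\ \ \forall x,x',\qquad \sum_{e\ni x}f(e)\le2\ \ \forall x,\qquad \sum_e f(e)\le n\tag{2}$$

is feasible. This is a multicommodity flow problem, solved once in polynomial time. By averaging an optimal solution with its reversal, we make it symmetric under reversing paths.

**Itineraries:** An *active* agent samples a path from this flow between each two consecutive goals. It converts the path into an *itinerary* (Appendix A.4), which has three kinds of steps:

- A *fast step* moves to the tile $\Lambda$ cells away in one compass direction.
- A *slow step* moves to an adjacent tile.
- A *visit* stays in the goal's tile and touches the goal cell.

Itineraries are sampled independently and never react to other agents.

**Shuttles:** Bottlenecks may prevent the flow from using the whole fleet. The remaining agents become *shuttles*. They take fast steps back and forth where there is spare capacity, so they obstruct nobody.

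**Rounds:** One round performs everyone's next step in $\Lambda+O(q^4)$ timesteps. Each planning call in a round involves at most $2b^2=8q^6$ agents (Appendix A.3).

**Resets and Braking:** Rarely, sampling overloads a tile. Before each move of a round, each group therefore checks that all its members have prescribed moves and that these are collision-free. If not, its members discard their plans and stand still until the next reset. Resets work from any configuration and take a negligible fraction of the time.

## 6 Theory: Near Optimality of FG-RHCR

Put $\epsilon_m=\epsilon(1-\gamma^m)/(1-\gamma)$. This is at most both $m\epsilon$ and $\epsilon/(1-\gamma)$.

**Theorem 6.1.** *For every $\mathcal V\ge2$, FG-RHCR is collision-free and group decentralized. The following hold for every starting state $s$ and every $\gamma\in(0,1)$.*

*(a) On every instance,*
$$V^*(s)-V^{FG}(s)\le\frac{R\gamma^m}{1-\gamma}+\epsilon_m.$$

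*(b) On a $q$-admissible instance, with $\delta=C/q$,*
$$V^*(s)-V^{FG}(s)\le\gamma^m\big(\delta V^*(s)+B\big)+\epsilon_m,$$
*where $B$ depends on the instance and $q$, but not on $\gamma,\mathcal V,H$ or $s$.*

*(c) On a $q$-admissible instance,*
$$\liminf_{T\to\infty}\frac{\mathbb E N^{FG}(T)}{T}\ge(1-\delta)\lambda^*.$$
*No collision-free policy has throughput above $\lambda^*$, even if it is centralized and knows all future goals.*

Fix a layout and a density below one, and let the block width $w$ grow through powers of two. Taking $q$ to be the largest power of two with $q^{14}\le w$ gives a relative throughput loss of $O(w^{-1/14})$. In particular, (2) determines the optimal throughput asymptotically.

For example, take the empty $w\times w$ map with uniform goals. The mean trip length is $\bar d=2(w^2-1)/(3w)$. Routing horizontally and then vertically uses each edge with probability at most $1/(2w)$, so $\lambda^*=n/\bar d$ whenever $n\le\frac23(w^2-1)$. Thus two thirds of the cells can be filled with asymptotically no loss in throughput per agent.

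The width assumption cannot be dropped.

**Theorem 6.2.** *There is an absolute $\kappa>0$ with the following property. For every $\mathcal V$, there is a two-agent instance with random goals on which every group decentralized policy has throughput at most $1-\kappa$ times that of some centralized policy. That policy sees only current goals.*

## 7 Conclusion and Future Work

We sharpened the guarantee of GD-RHCR and showed that, on wide maps, group decentralized planning can be near optimal in throughput at every fixed density below one. The latter result is asymptotic. The required width and the constant $B$ are far beyond benchmark sizes, and we have not optimized the exponent 14. Reducing them, removing the condition $q\ge\log_2|\mathcal X|$, and allowing goals concentrated on single stations remain open.

## A Proofs

### A.1 GD-RHCR

**Lemma A.1 (Dependence time; DeWeese and Qu 2024).** *Agents in different groups cannot collide while each makes at most $m-1$ moves.*

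*Proof.* Their distance exceeds $\mathcal V\ge2(m-1)$, so the sets of cells they can reach are disjoint. ∎

*Proof of Theorem 4.1.* A plan made at time $t_0$ promises rewards at times $t_0,\dots,t_0+H-1$. After the replanning at time $t$, let $\Phi_t$ be the reward collected before $t$ plus the reward still promised, all discounted to time zero. Then $\Phi_t\to V^{GD}(s)$.

Restricting a joint trajectory to a group gives a feasible plan for that group. Hence

$$\Phi_0\ge V^*(s)-\frac{R\gamma^H}{1-\gamma}-\epsilon.$$

For a group replanning at time $t\ge1$, consider the following candidate. Each member follows its old plan until time $t+m-2$ or the end of that plan, whichever is first, and then stays.

Members who were in the same group at time $t-1$ share a plan and stop together, so they do not collide. Any other two members make at most $m-1$ moves each after time $t-1$, so Lemma A.1 applies. The candidate is therefore collision-free.

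It forfeits only promises at times $t+m-1,\dots,t+H-2$, and all its rewards are nonnegative. Summing over the replanning groups,

$$\Phi_t\ge\Phi_{t-1}-R\gamma^{t-1}\frac{\gamma^m-\gamma^H}{1-\gamma}-\gamma^t\epsilon.$$

Summing over $t\ge1$ proves the theorem. ∎

### A.2 The Flow Program

In A.2–A.6 the instance is $q$-admissible, except in the proof of Theorem 6.1(a). Constants in $O(\cdot)$ are absolute, and $C$ is chosen last.

Let $P$ be a random path with law $y_P/\lambda^*$. Its endpoints are independent with law $\mu$. Put

$$M=\sum_e f(e)=\lambda^*\,\mathbb E|P|\le n.$$

**Lemma A.2.** *Given the random lists, let $N^*(T)$ be the most goals completed before time $T$ by any collision-free motion from any starting state. Then $\limsup \mathbb E N^*(T)/T\le\lambda^*$.*

*Proof.* Almost surely, in each list, each consecutive pair $(x,x')$ has limiting frequency $\mu(x)\mu(x')$. Fix such lists, and take optimal motions along a sequence with $N^*(T)/T\to\lambda$. An agent completing $K\le T$ goals makes $K\mu(x)\mu(x')+o(T)$ trips from $x$ to $x'$.

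Erase waits and loops from each completed trip. Give each simple path a weight equal to the number of trips that yield it, divided by $T$. In one step a cell is entered at most once and left at most once, and at most $n$ moves occur. Any limit point of these weights therefore satisfies (2), so $\lambda\le\lambda^*$. Since $N^*(T)/T\le n$, the reverse Fatou lemma finishes the proof. ∎

**Lemma A.3.** *We have $\lambda^*\mu(x)\le22/w$ for every cell $x$, and $\lambda^*\le22M/w$.*

*Proof.* Fix a block $\mathcal B$. With probability $\mu(\mathcal B)/4$, the path $P$ starts in its central square of side $w/2$. The cells at distance less than $w/4$ from such a start lie in $\mathcal B$ and have total mass at most $1/4$. So with conditional probability at least $3/4$, the path has at least $w/4$ edges inside $\mathcal B$. Thus

$$\tfrac{3}{64}\,w\lambda^*\mu(\mathcal B)\le\sum_{e\subset\mathcal B}f(e)\le w^2,$$

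where the last step uses (2). The first claim follows from $\mu(x)=\mu(\mathcal B)/w^2$. The second follows by summing the left inequality over blocks. ∎

### A.3 Rounds and Resets

We use Lemma 2 of Demaine et al. (2019), which has our motion model: *for $k_1\ge3$ and $k_1\ge k_2\ge2$, any two placements of labeled agents in a $k_1\times k_2$ rectangle, even a full one, are joined by a collision-free schedule of $O(k_1+k_2)$ steps inside the rectangle, computable in polynomial time.*

**Lemma A.4 (Rearrangement).** *With visibility two, the agents in a rectangle with sides between $3$ and $k$ can pool their information and move to any placement in it that they choose. This takes a fixed number $O(k)$ of steps, and nobody leaves the rectangle.*

*Proof.* For $2k$ steps, each agent moves west whenever that cell is empty and inside the rectangle. No collision occurs.

Number the columns from zero, and let $x_j(t)$ be the column of the $j$th agent from the west in some row. For $j>1$ we have $x_j(t+1)=\max(x_j(t)-1,\,x_{j-1}(t)+1)$. By induction,

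$$x_j(t)\le\max\big(j-1,\ k-1+2(j-1)-t\big).$$

So every row ends up packed against the west side.

Do the same southward. The nonempty columns are then consecutive and packed against the south side, so all these agents belong to one group. They compute and execute the schedule cited above, padded to a fixed length. ∎

Call two tiles *$r$-close* if their positions differ by at most $r$ in each coordinate. Suppose every agent has been assigned a step starting in its current tile, and every fast step sweeps only tiles of the map. The round is *regular* if:

- **(R1)** In each tile, at most $q^4/2$ agents have a slow step or a visit, and at most $q$ have a visit.
- **(R2)** For all $\Lambda$-close tiles $Q,Q'$, possibly equal, the number of fast agents in $Q$ with any one horizontal direction, plus the number in $Q'$ with any one vertical direction, is at most $(1-3/q)b^2/2$.

**Lemma A.5 (Rounds).** *A regular round can be executed with visibility two in a fixed number $\Lambda+O(q^4)$ of steps.*

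*Proof.* **Slow steps and visits.** Split the pairs of adjacent tiles into four matchings. For each matching, apply Lemma A.4 to its $2b\times b$ rectangles to perform the corresponding slow steps. There is room, because a tile holds at most $(1-3/q)b^2$ fast agents by (R2), and at most $5q^4/2$ others by (R1). Then rearrange each tile $q$ times to perform its visits. All this takes $O(qb)=O(q^4)$ steps.

**Lanes.** Divide the rows of each tile, in order, into an eastbound band of $q^3-q^2$ rows, a gap of $q^2$ rows, a westbound band of $q^3-q^2$ rows, and another gap of $q^2$ rows. Divide the columns likewise into northbound and southbound bands and gaps.

Agents without a fast step park on the $4q^4$ cells of their tile that lie in both a gap row and a gap column.

A *crossing* is the intersection of a horizontal band and a vertical band. If their directions have signs $\xi,\zeta\in\{\pm1\}$, its *phase function*, defined on the whole grid, is

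$$\phi(x,y)=\xi x+\zeta y \pmod q.$$

**Platoons.** Call the aligned $q\times q$ squares *pallets*. Within a tile, each band contains $k=(1-1/q)b^2/(2q^2)$ pallets. If the tile has $p$ fast agents with that band's direction, put $a=\lceil p/(kq)\rceil$. Divide these agents into *platoons* of at most $aq$ agents, one for each pallet of the band.

Platoons advance in $q^3$ *hops* of $q^2$ steps each. If the routes of a horizontal and a vertical platoon meet, their starting tiles are $\Lambda$-close. By (R2), their parameters then satisfy

$$a+a'\le q\,\frac{1-3/q}{1-1/q}+2\le q.\tag{3}$$

**Seating.** In one hop a platoon sweeps $q+1$ consecutive pallets. A gap is $q$ pallets long, so the platoon meets exactly one crossing. Before the hop, seat the platoon within its pallet using that crossing's phase function:

- A horizontal platoon uses residues $0,\dots,a-1$.
- A vertical platoon uses residues $q-a',\dots,q-1$.

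Each residue provides $q$ seats. A pallet holding two platoons lies in a crossing, which both of them use, so their seats are disjoint by (3).

The first seating, together with the parking, is one application of Lemma A.4 to each tile. Each later seating is one application to each pallet.

**Hops.** During a hop all fast agents move at every step. Each row and each column is one-way, so there are no exchanges, and agents moving along the same axis never meet. Parked agents lie outside all bands.

A horizontal and a vertical agent could share a cell only in a crossing that both meet in this hop. Their values of its phase function start out different, and both increase by one per step. So they never share a cell.

Finally each platoon has moved exactly $\Lambda$ cells. The hops and seatings take $q^3(q^2+O(q))+O(b)=\Lambda+O(q^4)$ steps. ∎

**Lemma A.6 (Reset).** *Let each agent privately request a tile. From any configuration, a collision-free procedure with visibility two and fixed length $O(|\mathcal X|^3)$ makes every agent visit every cell. If no tile has more than $b^2$ requests, it leaves each agent in its requested tile.*

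*Proof.* Two adjacent cells lie in a $4\times4$ square of the map. Treat empty cells as imaginary agents. Then a fixed $O(1)$-step schedule exchanges the contents of the two cells and restores all others. Composing such schedules along a path and back exchanges any two cells in $O(|\mathcal X|)$ steps. These *blind* exchanges need only the clock.

First exchange every pair of cells twice in succession. This takes each agent to every cell.

An exchange can also be made conditional on the two cells' contents. Bring those contents into one fixed tile by blind exchanges, use Lemma A.4 to exchange them or not while restoring the rest of the tile, and undo the blind exchanges.

Now process the cells $y$ in order. If the occupant of $y$ requests the tile of $y$, it becomes *settled*. Then go through all $x\ne y$. If $y$ has no settled agent, and $x$ holds an unsettled agent requesting that tile, exchange the two cells and settle the agent.

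An agent remains unsettled only if $b^2$ others have settled in its requested tile. There are $O(|\mathcal X|^2)$ operations, each of length $O(|\mathcal X|)$. ∎

### A.4 Itineraries

We now turn the flow into steps that satisfy (R2) in expectation, up to a factor $1+O(1/q)$. Identify each cell with the unit square centered on it. We first push the flow away from the walls.

**Lemma A.7.** *There is a map $F:\mathcal X\to\mathbb R^2$ with these properties.*

1. *The square $F(x)+[-2\sigma,2\sigma]^2$ lies in the map, within path distance $O(\sigma)$ of $x$.*
2. *For adjacent $x,y$, we have $\|F(x)-F(y)\|_1=1\pm O(1/q)$.*
3. *At most $(1+O(1/q))\sigma^2$ cells are mapped into any axis-parallel square of side $\sigma+7\Lambda$.*

*Proof.* Let $d_W(x)$ be the path distance from $x$ to the nearest cell whose western neighbor is blocked. Define $d_E,d_S,d_N$ similarly. Let $\psi$ equal $1$ on $[0,w/8]$, equal $0$ from $w/4$ on, and be linear in between. Set

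$$F(x)=x+3\sigma\big(\psi(d_W)-\psi(d_E),\ \psi(d_S)-\psi(d_N)\big).$$

Each coordinate of $F(x)-x$ is at most $3\sigma$ in absolute value and changes by at most $48\sigma/w$ along an edge. This gives property 2.

The square of radius $w/3$ about $x$ meets at most four blocks, which have a common corner. Put that corner at the origin. Up to symmetry, the map agrees within this square with one of five shapes:

- the plane;
- the half-plane $\{z_1\ge0\}$;
- the quadrant $\{z_1,z_2\ge0\}$;
- the three quadrants $\{z_1\ge0\text{ or }z_2\ge0\}$;
- two opposite quadrants.

Opposite quadrants are not connected within the square, so $F$ treats each as a single quadrant.

In the first four shapes $\psi(d_E)=\psi(d_N)=0$, so $F(x)\ge x$ coordinatewise. These shapes are closed under moving east or north, so $F(x)$ is within path distance $O(\sigma)$ of $x$.

In the half-plane, either $x_1\ge3\sigma$ or $\psi(d_W)=1$. In both cases $F(x)_1\ge3\sigma$. In the quadrant the same holds for both coordinates. In three quadrants, either some coordinate of $x$ is at least $3\sigma$, or by symmetry $0<x_1<3\sigma$ and $x_2<3\sigma$. In the latter case $d_W\le6\sigma$, and again $F(x)_1\ge3\sigma$. This proves property 1.

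For property 3, let $F(x)$ and $F(y)$ lie in the given square. Then $\|x-y\|_\infty\le8\sigma$. The two cells cannot be in different parts of the fifth shape, since their images would then be at least $6\sigma$ apart. In the other shapes, $d(x,y)=\|x-y\|_1\le16\sigma$. Therefore

$$\|x-y\|_\infty\le\sigma+7\Lambda+16\sigma\cdot48\sigma/w=(1+O(1/q))\sigma.$$

So all such cells lie in one square of this side. ∎

For each edge $e=xy$, fix a path $F(e)$ from $F(x)$ to $F(y)$ made of one horizontal and one vertical segment. For a region $W$, let $\mathcal L_h(W)$ be the sum over $e$ of $f(e)$ times the horizontal length of $F(e)\cap W$. Define $\mathcal L_v$ likewise, and put $\mathcal L=\mathcal L_h+\mathcal L_v$.

For a tile $Q$, define the windows $W_Q=Q-[0,\sigma+\Lambda]^2$ and $W_Q^+=W_Q+[-2\Lambda,2\Lambda]^2$, and the loads

$$h_Q=\frac{\mathcal L_h(W_Q)}{\sigma^2},\qquad v_Q=\frac{\mathcal L_v(W_Q)}{\sigma^2},\qquad \rho_Q=\frac{\mathcal L(W_Q^+)}{\sigma^2}.$$

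If $Q'$ and $Q''$ are $2\Lambda$-close to $Q$, then

$$h_{Q'}+v_{Q''}\le\rho_Q\le1+O(1/q).\tag{4}$$

The first inequality holds because $W_Q^+$ contains both windows. For the second, property 3 shows that the edges whose images meet $W_Q^+$ have at most $(1+O(1/q))\sigma^2$ endpoints in all. By (2), their total flow is at most that number. Property 2 bounds their lengths.

Each point lies in at most $(1+O(1/q))\sigma^2/b^2$ of the windows $W_Q^+$, so we also have

$$\sum_Q b^2\rho_Q\le(1+O(1/q))M.\tag{5}$$

**The random itinerary.** Sample $P$, running from $g$ to $g'$. Independently, sample $u$ uniformly in $[0,\sigma)^2$ and $o$ uniformly in $[0,\Lambda)^2$. Translate the path $F(P)$ by $u$, and round each coordinate up to the lattice $o+\Lambda\mathbb Z^2$. This gives a walk on the lattice. Each of its edges becomes a fast step between the tiles containing the edge's ends.

By property 1, these steps sweep only tiles of the map. The same property shows that the ends of the walk are $O(\sigma/b)$ slow steps from the tiles of $g$ and $g'$. Attach shortest such sequences of slow steps, and finish with a visit to $g'$. Call the result $I$, and let $\ell=\mathbb E|I|$.

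**Lemma A.8.** *We have $\lambda^*\Lambda\ell=(1\pm O(1/q))M$. For every tile $Q$, the expected number of steps of $I$ starting in $Q$, multiplied by $\lambda^*\Lambda$, is at most:*

- *$b^2h_Q/2$ for fast steps in either one horizontal direction;*
- *$b^2v_Q/2$ for fast steps in either one vertical direction;*
- *$O(q^3)$ for slow steps;*
- *$1$ for visits.*

*Proof.* Consider a horizontal segment $S=[\alpha,\beta]\times\{y\}$ of some $F(e)$. It produces the lattice edge with western end $z$ exactly when

$$\alpha+u_1\le z_1<\beta+u_1,\qquad z_2-\Lambda<y+u_2\le z_2.\tag{6}$$

The lattice has uniform intensity $\Lambda^{-2}$ and is independent of $u$. So the expected number of such $z$ in a region is $\Lambda^{-2}$ times the integral, over that region, of the probability of (6).

Over the whole plane this gives $(\beta-\alpha)/\Lambda$. Vertical segments behave in the same way, so $I$ has $(1\pm O(1/q))\mathbb E|P|/\Lambda$ fast steps on average. It has $O(q^3)$ other steps, and $\lambda^*\Lambda q^3=O(M/q^6)$ by Lemma A.3. This proves the first claim.

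An eastward step from $Q$ has $z\in Q$, and a westward step has $z\in Q-(\Lambda,0)$. For these $z$, the first condition of (6) has probability $|[\alpha,\beta]\cap[z_1-\sigma,z_1]|/\sigma$. The second has probability at most $\Lambda/\sigma$, and is impossible unless $y\in[z_2-\sigma-\Lambda,z_2]$. Thus (6) has probability at most $\Lambda\,\mathrm{length}(S\cap W_Q)/\sigma^2$.

By the symmetry of the flow, $P$ traverses $e$ in each direction with probability $f(e)/(2\lambda^*)$. Integrating over an area $b^2$ and summing over $e$ gives $b^2h_Q/(2\lambda^*\Lambda)$. The vertical case is identical.

At most two slow steps start in $Q$, and none does unless $g$ or $g'$ is within $O(\sigma)$ of $Q$. Lemma A.3 then gives the bound $O(\Lambda\sigma^2/w)=O(q^3)$. For visits it gives $22\Lambda b^2/w\le1$. ∎

### A.5 One Epoch

Let $\eta=C_1/q$, where $C_1$ is an absolute constant, large compared with those above.

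**Assigning roles.** The first $n_a=\lceil(1-\eta)\lambda^*\Lambda\ell\rceil$ agents are active. Lemma A.8 and $M\le n$ give $n_a\le n$.

Put $\theta_Q=\max(0,1-\rho_Q)$ if $Q$ and $Q+(\Lambda,0)$ are tiles of the same block, and $\theta_Q=0$ otherwise. Create $\lfloor(1-\eta)b^2\theta_Q/2\rfloor$ shuttle places at each of these two tiles. A shuttle starts at its place and alternates between the two tiles.

By (5), the number of places is at least

$$(1-\eta)\Big[(1-\Lambda/w)|\mathcal X|-(1+O(1/q))M\Big]-2|\mathcal X|/b^2.$$

Adding $n_a$ gives at least $(1-\eta-O(1/q))|\mathcal X|$, which is at least $n$ for large $C$. So the other agents can be assigned places by index.

**Stationarity.** Fix the history before the epoch, and let $g^k$ be an active agent's current goal. Its later goals $g^{k+1},g^{k+2},\dots$ are unrevealed, so they are independent with law $\mu$.

The agent draws a dummy itinerary and a position in it, choosing the pair $(I,j)$ with probability $\Pr[I]/\ell$. It requests the tile where step $j$ starts. After finishing the dummy itinerary, it travels to $g^{k+1},g^{k+2},\dots$ in turn, sampling each itinerary from the law of $I$ conditioned on its endpoints.

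The reset completes $g^k$, so $g^{k+1}$ is known in time. Inductively, after the visit to $g^{k+j}$, that goal has been completed and the next one revealed. Completing a goal early by accident does no harm, since the agent remembers it and keeps to its itineraries.

The endpoints of $I$ are independent with law $\mu$. So the next itinerary after one with the law of $I$ again has that law, and the law $\Pr[I]/\ell$ on pairs is stationary. The intended steps of different active agents are also independent. Hence, in every round, the number of active agents with a given kind of step is a sum of independent indicators. Its mean is at most

$$1+(1-\eta)\lambda^*\Lambda\,\mathbb E[\text{number of such steps in }I].\tag{7}$$

**Lemma A.9.** *With probability at least $1-|\mathcal X|^{-3}$, the intended steps of all rounds of the epoch satisfy (R1) and (R2).*

*Proof.* A sum of independent indicators with mean $\nu$ is at least $k$ with probability at most $(e\nu/k)^k$. By (7) and Lemma A.8, the two counts in (R1) have means $O(q^3)$ and at most $2$. So (R1) fails for a given tile and round with probability at most $(O(1)/q)^q$.

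The number of active agents in a tile with a given fast direction has mean at most $b^2=4q^6$. By Bernstein's inequality, it exceeds its mean by $q^4$ with probability at most $e^{-q^2/9}$.

If no such excess occurs, the sum in (R2) is at most

$$(1-\eta)\frac{b^2}{2}\big(h_Q+v_{Q'}+\theta_{\tilde Q}\big)+2q^4+2,$$

where $\tilde Q$ is $Q$ or $Q-(\Lambda,0)$. Both $Q$ and $Q'$ are $2\Lambda$-close to $\tilde Q$. By (4), $h_Q+v_{Q'}+\theta_{\tilde Q}$ is at most $1$ if $\theta_{\tilde Q}>0$, and at most $1+O(1/q)$ otherwise. So (R2) holds for large $C_1$.

For large $q$, the failure probabilities total at most $2^{-8q}\le|\mathcal X|^{-8}$ per tile and round. There are at most $|\mathcal X|^5$ such pairs. ∎

On this event the reset places everyone, Lemma A.5 executes every round, and nobody brakes.

Let $J=|\mathcal X|^4$. The number of intended visits has mean $n_aJ/\ell$ and never exceeds $n_aJ$. At most $n_a$ of them are dummy visits. Since $P$ is simple, Lemma A.8 gives $\ell\le|\mathcal X|$. The expected number of goals completed in the epoch is therefore at least

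$$\frac{n_aJ}{\ell}-n_a-\frac{n_aJ}{|\mathcal X|^3}\ge(1-O(1/q))\lambda^*\Lambda J.$$

The epoch has fixed length $T_0=J(\Lambda+O(q^4))+O(|\mathcal X|^3)=(1+O(1/q))\Lambda J$. These estimates hold given any history. So the policy $\pi$ consisting of repeated epochs satisfies, from every state,

$$\mathbb E N^\pi(T)\ge(1-O(1/q))\lambda^*(T-T_0).\tag{8}$$

### A.6 Proof of Theorem 6.1

Every operation uses only information available within a group. The opening is collision-free within groups, and the brake ensures the same during rounds. Lemma A.1 excludes collisions between groups in any single step. Resets are collision-free by Lemma A.6.

Let $V_m^*(s)$ be the optimal expected reward over times $0,\dots,m-1$. At each time in the opening, at most $m-1$ relevant moves remain. By Lemma A.1 and the independence of the agents' goals, the remaining problem separates over the current groups. The joint move at time $t$ therefore loses at most $\epsilon$ in optimal action value. Summing with discounts, the opening earns at least $V_m^*(s)-\epsilon_m$.

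Let $\pi$ be the policy used after the opening. Since $V^*(s)\le V_m^*(s)+\gamma^m\sup V^*$,

$$V^*(s)-V^{FG}(s)\le\epsilon_m+\gamma^m\big(\sup V^*-\inf V^\pi\big),\tag{9}$$

where the supremum and infimum are over states. Part (a) follows from $V^\pi\ge0$ and $V^*\le R/(1-\gamma)$.

Part (c) follows from (8) and Lemma A.2.

For part (b), every policy satisfies $V=r_{goal}(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\mathbb E N(T)$. Lemma A.2 gives a constant $B_1$ with $\mathbb E N^*(T)\le(1+1/q)\lambda^*T+B_1$ for all $T$. Together with (8), this shows that in every state

$$\frac{(1-O(1/q))\lambda^*}{1-\gamma}-\lambda^*T_0\le\frac{V^\pi}{r_{goal}}\le\frac{V^*}{r_{goal}}\le\frac{(1+1/q)\lambda^*}{1-\gamma}+B_1.$$

The outer terms differ by $O(1/q)\lambda^*/(1-\gamma)+B_1+\lambda^*T_0$. The lower bound also gives $\lambda^*/(1-\gamma)\le2V^*(s)/r_{goal}+2\lambda^*T_0$. Substituting in (9) proves (b), with $B=r_{goal}(B_1+2\lambda^*T_0)$. ∎

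### A.7 Proof of Theorem 6.2

**The instance.** Take the cycle $L_1U_3L_2U_1L_3U_2$, and join a hub $Z$ to each $U_j$ by a *spoke*. Replace each vertex by a $4\times4$ room and each edge by a corridor of width one. Cycle corridors have length $D+O(1)$ and spokes have length $9D+O(1)$, where $D$ is large and at least $10\mathcal V$. The graph is planar with maximum degree three, so winding corridors realize these lengths in the grid.

Goals are uniform on four cells, one in each of $L_1,L_2,L_3,Z$. The two agents start in goal rooms. Let $\bar d$ be the mean distance between two independent goals. We measure time and distance in units of $D$.

A trip between distinct rooms $L_a,L_b$ has length $2$. A trip between $L_a$ and $Z$ has length $10$ and can use either spoke $j\ne a$.

**A centralized policy.** Advance both agents one unit per time slot, in single file if they share a corridor. Between slots, rearrange within rooms and complete goals. This takes $O(1)$ steps in expectation, including repeated goals.

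All trip lengths are even. So cycle corridors are used away from the rooms $L_a$ in even slots and toward them in odd slots. An agent that needs a spoke chooses a shortest one not used by the other agent's current trip. Hence the agents never meet head-on, and the throughput is $(2-O(1/D))/\bar d$.

**Decentralized policies.** Call an agent's step *wasted* if it does not reduce the distance to its current goal. Fix any history and the policy's random bits, and restart the clock. We claim that some choice of the next 30 goals per agent forces at least $D/100$ wasted steps within 50 units.

Suppose not. Then, for all lists without immediate repeats, both agents follow shortest routes at full speed, up to an error below $0.1$ units. Times below refer to this full-speed motion.

Send both agents to the cycle and let them move among the rooms $L_a$. Then send agent 2 to $Z$, arriving at a time $t\in[32,34]$, and on to $L_b$. Agent 1 completes a goal at some time $t'\in(t-1,t+1]$. By varying only its last two trips before $t'$, we can make that goal any $L_a$. Then send it to $Z$.

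The nine scenarios $(a,b)$ coincide until time $t-5.5$. From then until $t$, agent 1 is at least $8.9$ units from $Z$ and agent 2 is at most $5.6$ units from it. From $t$ until $t+3$, these bounds are $5.9$ and $3.1$. So the agents do not communicate during this period.

At time $t+3$, agent 1 is therefore in a spoke $\alpha(a)\ne a$ that depends only on $a$. Agent 2 is in a spoke $\beta(b)\ne b$ that depends only on $b$. Each is at least $0.9$ units deep.

Neither function is constant, so each takes at least two of the three values. Hence $\alpha(a)=\beta(b)$ in some scenario. There the agents face each other in one corridor, and neither can finish its trip until one retreats at least $0.9$ units. This contradiction proves the claim.

The forcing choice has probability at least $4^{-60}$ in every window of 50 units. So the expected number of wasted steps before time $T$ is at least $\kappa'T-O(D)$, for an absolute $\kappa'>0$.

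The total length of completed trips is at most the number of unwasted steps. By the law of large numbers, as in Lemma A.2,

$$\bar d\;\mathbb E N(T)\le(2-\kappa')T+o(T).$$

For large $D$, comparing with the centralized policy proves the theorem with $\kappa=\kappa'/4$. ∎
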